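# Statistical Diffusion Inference from a Single Short Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for learning a diffusion tensor from one trajectory require the trajectory to explore the state space. We show that exploration is unnecessary when the tensor is real analytic. Consider $N$ snapshots of
$$dX_t=b(t,X_t)\,dt+\Sigma(t,X_t)\,dW_t$$
over a fixed, arbitrarily short horizon $T$, in any dimension $d$. A least-squares neural estimator recovers $D=\frac12\Sigma\Sigma^\top$ at every point $z$, visited or not, with error $N^{-\omega(z)/2+o(1)}$, even when $D$ depends on time. The exponent $\omega(z)$ is a geometric functional of the path. We prove that it is almost surely positive and cannot be improved. The minimax mean squared error is $N^{-(\gamma+o(1))/\log\log N}$, with an explicit constant $\gamma$ independent of $d$. For autonomous tensors, a horizon of order $\log N$ gives the nearly parametric risk $N^{-1+o(1)}$ if and only if $d\le3$. The proofs replace mixing by a quantitative theorem that the graph of an elliptic diffusion is not pluripolar.

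## 1 Introduction

Many stochastic systems can be watched only once, and only briefly. A fluorescent label bleaches, a molecular simulation stays in one metastable basin, and a market produces one price history. The sampling rate can often be increased in these settings, while the observation time cannot. It is therefore important to know how much of the equation of motion a short, finely sampled trajectory determines.

Ren, Lu, Ying, and Rotskoff (2024) study a neural least-squares estimator of an $s$-Hölder diffusion tensor on the torus. With time step $\tau=T/N$, they state the risk bound
$$N^{-\frac{2s}{2s+d}}\log^3N+\tau+\frac{\log^2N}{T}.$$
They attribute the last term to the region that the trajectory has not visited. They also set aside time-dependent coefficients, because one trajectory offers only one position at each time. Both difficulties come from the thinness of the path. Its graph has Lebesgue measure zero, and so does its range when $d\ge2$.

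For Hölder classes the obstruction is real, since the tensor can be altered away from the path. However, trigonometric polynomials, networks with analytic activations, and the numerical example of Ren et al. are real analytic. We determine how well an analytic tensor can be learned from a short trajectory, and how long the trajectory must be for the unvisited region to stop affecting the exponent of the risk.

### 1.1 Contribution

- We prove that one trajectory of any positive length determines an analytic, possibly time-dependent, tensor everywhere at a polynomial rate. We identify the optimal exponent, which is random (Theorems 1–3).
- We find the exact logarithmic asymptotics of the minimax risk for short horizons. At a fixed horizon, neither the dimension nor the time dependence changes the leading constant (Theorem 4).
- We locate the transition to the nearly parametric rate at $T\asymp\log N$, with critical dimension three (Theorem 5).
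- We show that smallness of analytic functions propagates from a diffusion path, with explicit probability bounds (Theorem 6). This gives a generalization bound that needs no stationarity, recurrence, or mixing.

### 1.2 Related Works

**Inference of diffusion tensors.** At a fixed horizon, the scalar theory uses local time and estimates the coefficient on the visited interval (Florens-Zmirou 1993; Hoffmann 1999). The multidimensional single-path guarantees of Ren et al. (2024), Hoffmann and Ray (2022), and Gloter and Yoshida (2026) take $T\to\infty$. The last of these has a horizon term $T^{-2s/d}$. Ribordy (2027) keeps $T$ fixed but uses a growing number of independent paths. None of these results gives global consistency from one path of bounded length.

**Learning without mixing and analytic extrapolation.** Simchowitz et al. (2018) remove mixing for linear systems. Ziemann and Tu (2022) reduce its role in nonlinear regression to a burn-in time. Extrapolating an analytic function from a fixed interval is known to give a fractional power of the noise level (Ibragimov 2001; Demanet and Townsend 2019). We use this principle for a random set of measure zero. Measuring accuracy by a data-dependent rate follows Lepski (1999).

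**Propagation of smallness.** Standard results in $\mathbb R^d$ start from sets of positive measure or of dimension above $d-1$ (Brudnyi 1999; Logunov and Malinnikova 2018). Diffusion paths have dimension at most two. Diederich and Fornæss (1982) constructed a special smooth curve that is not pluripolar. We take the idea of decreasing a doubling index across scales from Logunov and Malinnikova, and combine it with the support theorem of Stroock and Varadhan (1972). Our passage from mean-square to uniform error is a Bernstein–Markov argument (Bloom et al. 2015).

**Notations.** Put $\ell=\log N$ and $\epsilon_N=\ell^{-1/4}$. Unless stated otherwise, $c,C>0$ depend only on the parameters $d,a,M,T_0$ below, and $N$ is large. For $z=(t,x)\in\mathbb C^{1+d}$, let $\|z\|=\max(|t|^{1/2},|x|_\infty)$. The closed ball $P(z,r)$ of this metric is a polydisc. Write $E^r=\bigcup_{z\in E}P(z,r)$ and $\|F\|_E=\sup_E|F|$.

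We abbreviate plurisubharmonic to psh. The main example is $\log|F|$ with $F$ holomorphic. A set is pluripolar if some psh function $u\not\equiv-\infty$ equals $-\infty$ on it. See Klimek (1991) for background.

**Definition 1 (Analytic space).** Fix $a>0$ and let
$$U=\{t\in\mathbb C:\operatorname{dist}(t,[0,T])<a\},\qquad \mathbb S=\{\zeta\in\mathbb C:|\operatorname{Im}\zeta|<a\}.$$
Set $\Omega=U\times\mathbb S^d$ and $\Omega_{\mathbb R}=[0,T]\times\mathbb R^d$. In the *time-dependent model*, $\mathcal H$ consists of the bounded holomorphic functions on $\Omega$ that are 1-periodic in each $x_i$. In the *autonomous model*, they are also independent of $t$.

With $R_0=\frac12\min(a,\sqrt a)$, we have $P(z,R_0)\subset\Omega$ for all $z\in\Omega_{\mathbb R}$. Statements apply to both models unless one is named.

## 2 Problem Setting

We observe $(X_{k\tau})_{k=0}^N$, where $\tau=T/N$ and
$$dX_t=b(t,X_t)\,dt+\Sigma(t,X_t)\,dW_t,\qquad D=\tfrac12\Sigma\Sigma^\top.$$
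The law of $X_0$ is fixed and arbitrary. The law of $X$ depends on $\Sigma$ only through $D$, so we take $\Sigma=(2D)^{1/2}$. Write
$$Z_t=(t,X_t),\qquad K=\{Z_t:0\le t\le T\}.$$
Fix $M>2$ and $T_0>0$.

**Assumption 1 (Bounded drift).** The drift is measurable and $|b|\le M$.

**Assumption 2 (Analyticity and ellipticity).** Each $D_{ij}$ belongs to $\mathcal H$ with $\|D_{ij}\|_\Omega<M$, and $\inf_{\Omega_{\mathbb R}}\lambda_{\min}(D)>1/M$. We denote this class of tensors by $\mathcal D$.

**Assumption 3 (Short horizon).** $T_0\le T\le e^{\sqrt\ell}$.

**Remark 1.** Some form of unique continuation is necessary. Suppose two tensors agree on a ball whose interior contains $X_0$ with positive probability. With zero drift and a common Wiener process, their trajectories coincide on $[0,T]$ with positive probability. Hence the minimax risk over a Hölder ball does not tend to zero at fixed $T$. The drift is a nuisance parameter, since by Girsanov's theorem it cannot be estimated consistently at fixed $T$.

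## 3 Short-Trajectory Diffusion Estimator

### 3.1 Neural Estimators

We use the loss of Ren et al. (2024) without its drift correction:
$$\mathcal L_N(G)=\frac1N\sum_{k=0}^{N-1}\|Y_k-G(Z_{k\tau})\|_F^2,\qquad Y_k=\frac{\Delta X_k\,\Delta X_k^\top}{2\tau},$$
where $\Delta X_k=X_{(k+1)\tau}-X_{k\tau}$.

**Definition 2 (Admissible class).** A class $\mathfrak G_N$ of matrix functions is admissible if:

1. all entries belong to $\mathcal H$, are real on $\Omega_{\mathbb R}$, and are bounded by $e^{\sqrt\ell}$ on $\Omega$;
2. every $D\in\mathcal D$ is within $N^{-1/2}$ of some member, uniformly on $\Omega_{\mathbb R}$.

Our estimator $\hat D$ is any measurable choice in an admissible class that minimizes $\mathcal L_N$ up to $1/N$.

**Remark 2.** The class $\mathcal D$ is itself admissible. In the autonomous model, so are the cosine networks
$$\sum_{|k|_\infty\le C\ell}c_ke^{2\pi ik\cdot x},\qquad c_{-k}=\overline{c_k},\qquad |(c_k)_{ij}|\le Me^{-2\pi a|k|_1}.$$
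Training them is a convex problem with $O(\log^dN)$ variables.

Sufficiently wide tanh networks with inputs $(t,\cos2\pi x_i,\sin2\pi x_i)$, subject to condition 1, are admissible too. Indeed, Fejér means in $x$, followed by a slight dilation and Runge's theorem in $t$, approximate $D$ by polynomials in these inputs that are bounded by $M+1$ on $\Omega$. Finite differences of tanh units approximate polynomials uniformly on bounded complex sets, as in Mhaskar (1996).

### 3.2 Propagation of Smallness

The following quantity takes over the role of the mixing coefficient.

**Definition 3 (Extrapolation exponent).** For $E\subset\Omega$ and $z\in\Omega_{\mathbb R}$, let $\omega(z;E)$ be the largest $\theta\in[0,1]$ such that
$$|F(z)|\le\|F\|_E^{\theta}\quad\text{for all }F\in\mathcal H\text{ with }\|F\|_\Omega\le1,$$
where $0^0=1$. Set $\omega(z)=\omega(z;K)$ and $\omega_*=\inf_{\Omega_{\mathbb R}}\omega$.

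This is a several-variable version of harmonic measure. It increases with $E$. Both $\omega(z)$ and $\omega_*$ are upper semicontinuous in the path, and hence measurable.

Call $(t,x)$ *visited* if $X_t\equiv x \pmod{\mathbb Z^d}$. In the autonomous model, call it visited if $X_s\equiv x$ for some $s\le T$.

**Theorem 1 (Exponent of a diffusion path).** Almost surely, $K$ is not pluripolar, $\omega_*>0$, and $\omega(z)<1$ at every unvisited point. In the autonomous model, with $\beta=\max(d-2,1)$,
$$\mathbb P(\omega_*<1-v)\le Cv^{-d}e^{-cTv^\beta},\qquad 0<v\le1.\tag{1}$$

The data supply their own version of the exponent. Let $J_N=\lceil\ell^{2/3}\rceil$, and define
$$\hat K=\bigcup_{k=0}^NP(Z_{k\tau},2^{-J_N}),\qquad \hat\varrho(z)=N^{-\omega(z;\hat K)/2+\epsilon_N}.$$

### 3.3 Convergence Guarantee

**Theorem 2 (Pathwise upper bound).** Uniformly in $b$ and $D$, with probability at least $1-1/N$,
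$$\|\hat D(z)-D(z)\|_F\le\hat\varrho(z)\le N^{-\omega(z)/2+\epsilon_N}\qquad\text{for all }z\in\Omega_{\mathbb R}.$$

At fixed $T$, the exponent does not depend on $N$. Theorems 1 and 2 therefore give uniform convergence at a polynomial rate. No valid error bar has a better exponent, at any tensor in the class.

**Theorem 3 (Pathwise lower bound).** Fix $T$ and $z\in\Omega_{\mathbb R}$. Let $\tilde D_N$ and $\tilde\varrho_N$ be any statistics with
$$\sup_{b,D}\mathbb P_{b,D}\big(\|\tilde D_N-D(z)\|_F>\tilde\varrho_N\big)\to0.$$
Then, for every $b$, every $D\in\mathcal D$, and every $\delta>0$,
$$\mathbb P_{b,D}\big(\tilde\varrho_N\ge N^{-\omega(z)/2-\delta}\big)\to1.$$

We next average over paths. Put $\kappa=T/\log N$ and define the minimax risk
$$\mathcal R=\inf_{\tilde D}\sup_{b,D}\ \mathbb E\,\frac1T\int_0^T\!\!\int_{[0,1]^d}\|\tilde D-D\|_F^2\,dx\,dt.$$
The upper bounds below are attained by $\hat D$, even in squared supremum norm.

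**Theorem 4 (Minimax risk at short horizons).** Suppose that $\kappa\to0$ in the autonomous model, or that $T$ is fixed in the time-dependent model. Then
$$\mathcal R=\exp\Big\{-(\gamma+o(1))\frac{\log N}{\log(1/\kappa)}\Big\},\qquad \gamma=4\sum_{k=0}^\infty\log\coth\frac{(2k+1)\pi}{8a}.$$
In particular, at fixed $T$, both models have $\mathcal R=N^{-(\gamma+o(1))/\log\log N}$ in every dimension.

**Theorem 5 (Minimax risk at logarithmic horizons).** Consider the autonomous model. For each fixed $\kappa>0$, the risk decays at least polynomially in $N$. There is a constant $\kappa_0$ such that, for fixed $\kappa\ge\kappa_0$,
$$\mathcal R=N^{-1+o(1)}\qquad\text{if }d\le3,$$
$$N^{-1+c\kappa^{-1/(d-3)}}\le\mathcal R\le N^{-1+C\kappa^{-1/(d-3)}}\qquad\text{if }d\ge4.$$
If $\kappa\to\infty$, then $\mathcal R=N^{-1+o(1)}$ in every dimension.

**Remark 3.** Each rate reflects a different kind of path.

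- On a given path, the tensor is known to accuracy $N^{-1/2+o(1)}$. Extrapolation raises this accuracy to the power $\omega(z)$.
- At short horizons, the risk comes from paths confined to a set of width $r$. Confinement has probability about $e^{-CT/r^2}$ and gives $\omega_*\approx\gamma/\log r^{-2}$. The dominant width is roughly $\sqrt\kappa$.
- At logarithmic horizons with $d\ge3$, the path misses a ball of radius $h$ with probability about $N^{-C\kappa h^{d-2}}$. This multiplies the squared error by $N^{ch}$. Small holes matter exactly when $d-2>1$.

### 3.4 Proof Sketch

The central result says that a psh function is almost as large somewhere on the path as on a complex neighborhood of the path. It uses only bounded drift and uniform ellipticity, so it holds for every Itô process with these bounds.

**Theorem 6 (Thickening the path).** For integers $J\ge J_0$, where $J_0$ is a constant, there are increasing events $\mathcal E_J$ with $\mathbb P(\mathcal E_J^c)\le CTe^{-cJ^2}$ on which the following holds. If $z\in K$, $r\le2^{-J}$, $R>r$, and $u$ is psh near $P(z,R)$ and nonpositive on it, then
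$$\sup_{K\cap P(z,r)}u\ \ge\ \Big(1+C\frac{\log\log(1/r)}{\log(R/r)}\Big)\sup_{P(z,r)}u.$$

The event does not depend on $u$, so the inequality applies to the data-dependent function $\log|\hat D_{ij}-D_{ij}|$ after normalization. To prove it, we show that close to each of its points the path nearly fills a slightly smaller parabolic box. In that box we find a point of the path at which the growth rate of $u$ is halved. Repeating this step produces summable losses.

Write $m(z,r)=\sup_{P(z,r)}u$. Rescaling Theorem 6 gives a local version.

**Lemma 7 (Good pieces).** There is a constant $A_1\ge1$ with the following property. Let $r\le1$, and let $s\le T-r^2$ be a stopping time. There is an event in $\mathcal F_{s+r^2}$, of conditional probability at least $1/2$ given $\mathcal F_s$, on which
$$m(Z_s,4r)-\sup_{K\cap P(Z_s,r)}u\le A_1\big[m(Z_s,4r)-m(Z_s,2r)\big]\tag{2}$$
for all $u\not\equiv-\infty$ psh near $P(Z_s,4r)$. On this event we call $[s,s+r^2]$ a *good piece*.

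The statistical input for the upper bounds is an estimate on the sample.

**Lemma 8 (Empirical loss).** With probability at least $1-N^{-2}$,
$$\frac1N\sum_{k=0}^{N-1}\|\hat D(Z_{k\tau})-D(Z_{k\tau})\|_F^2\le\frac{CT\ell^{d+4}}N.$$

For the lower bounds, we use perturbations that are small only where the path goes.

**Lemma 9 (Local indistinguishability).** There is a sequence $\delta_N\to0$ with the following property. Let $b=0$, let $D$ and $D'=D+fI$ belong to $\mathcal D$, and let $V\subset\Omega_{\mathbb R}$ be closed with
$$\|f\|_{V^{1/\ell}}\le N^{-1/2-\epsilon_N}.\tag{3}$$
Start both processes from the same point at a sampling time, and observe at most $N$ steps. If $B$ is an event of these observations on which every observed $Z_{k\tau}$ lies in $V$, then $|\mathbb P_D(B)-\mathbb P_{D'}(B)|\le\delta_N$.

Appendix A proves Theorem 6 and Lemmas 7–9. Appendix B proves Theorems 1–5.

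## 4 Example

The experiment of Ren et al. (2024) uses
$$dX_t=f(X_t)\nabla f(X_t)\,dt+f(X_t)\,dW_t,\qquad f(x)=1+\tfrac12\cos2\pi(x_1+x_2),$$
for which their bound predicts a risk of about $N^{-1}+\tau+T^{-1}$. Here $d=2$, and $D=\frac12f^2I$ belongs to $\mathcal D$ for any $a$ once $M$ is large.

With an admissible class, there is no floor of order $T^{-1}$. Theorem 5 gives risk $N^{-1+o(1)}$ already at $T=\kappa_0\log N$. At a fixed $T\ge2$, inequality (1) and Theorem 2 give squared error at most $N^{-1+C(\log T)/T+o(1)}$ with probability at least $1-1/T-1/N$. We report no simulations.

## 5 Conclusion

One short trajectory determines an analytic diffusion tensor throughout space and time. The optimal accuracy is set by the extrapolation exponent of the path, and the minimax risk is set by rare paths that explore poorly.

The results are asymptotic, and their lower-order terms depend on the dimension. The optimal exponents use knowledge of the analyticity width $a$. A smaller width still gives a polynomial pathwise rate. Adaptation to $a$, and the exact risk exponent at each fixed value of $T/\log N$, remain open.

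## References

- Aronson, D. G. 1968. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22.
- Bloom, T.; Levenberg, N.; Piazzon, F.; and Wielonsky, F. 2015. Bernstein–Markov: a survey. *Dolomites Res. Notes Approx.* 8.
- Brudnyi, A. 1999. Local inequalities for plurisubharmonic functions. *Ann. of Math.* 149.
- Demanet, L.; and Townsend, A. 2019. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19.
- Diederich, K.; and Fornæss, J. E. 1982. A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.* 49.
- Florens-Zmirou, D. 1993. On estimating the diffusion coefficient from discrete observations. *J. Appl. Probab.* 30.
- Gloter, A.; and Yoshida, N. 2026. Risk comparison theorems and application to deep learning of diffusion coefficients. arXiv:2609.13898.
- Hoffmann, M. 1999. $L_p$ estimation of the diffusion coefficient. *Bernoulli* 5.
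- Hoffmann, M.; and Ray, K. 2022. Nonparametric Bayesian estimation in a multidimensional diffusion model with high frequency data. arXiv:2211.12267.
- Ibragimov, I. 2001. Estimation of analytic functions. In *State of the Art in Probability and Statistics*. IMS.
- Klimek, M. 1991. *Pluripotential Theory*. Oxford University Press.
- Lepski, O. 1999. How to improve the accuracy of estimation. *Math. Methods Statist.* 8.
- Logunov, A.; and Malinnikova, E. 2018. Quantitative propagation of smallness for solutions of elliptic equations. *Proc. ICM*. arXiv:1711.10076.
- Mhaskar, H. N. 1996. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8.
- Ren, P.; and Wang, F.-Y. 2025. Bi-coupling method and applications. arXiv:2302.13500.
- Ren, Y.; Lu, Y.; Ying, L.; and Rotskoff, G. M. 2024. Statistical spatially inhomogeneous diffusion inference. *AAAI*. arXiv:2312.05793.
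- Ribordy, M. 2027. Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks. arXiv:2612.43998.
- Simchowitz, M.; Mania, H.; Tu, S.; Jordan, M. I.; and Recht, B. 2018. Learning without mixing. *COLT*.
- Stroock, D. W.; and Varadhan, S. R. S. 1972. On the support of diffusion processes with applications to the strong maximum principle. *Proc. Sixth Berkeley Symposium*.
- Ziemann, I.; and Tu, S. 2022. Learning with little mixing. arXiv:2206.08269.

## Appendix A: Detailed Proofs of Section 3.4

Throughout, we discard the trivial case $u\equiv-\infty$. By the three-circles theorem for polydiscs, $m(z,r)$ is finite, nondecreasing, and convex in $\log r$.

Say that $(z,r)$ *has slope at most $\nu$* if
$$m(z,r_1)-m(z,r_2)\le\nu\log(r_1/r_2)\qquad\text{for }0<r_2\le r_1\le r.$$
By convexity, for any $R>r$ this holds with
$$\nu=\frac{m(z,R)-m(z,r)}{\log(R/r)}.\tag{4}$$

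### A.1 Proof of Theorem 6

We begin with a form of the classical two-constants theorem.

**Lemma 10.** Let $O\subset\mathbb C$ be a bounded convex domain, let $O'\subset O$ be compact, and let $\sigma>0$. There is $\alpha=\alpha(O,O',\sigma)\in(0,1]$ such that
$$\sup_{O'}v\le\alpha\sup_Gv$$
for every subharmonic $v\le0$ on $O$ and every compact $G\subset O'\cap\mathbb R$ of length at least $\sigma$.

*Proof.* Let $g$ be the positive Green function of $O$, and put $h(\zeta)=\int_Gg(\zeta,s)\,ds$. This function is continuous, harmonic off $G$, and zero on $\partial O$. It satisfies $h\le C_1$ everywhere and $h\ge c_1\sigma$ on $O'$, with constants depending only on $O,O'$. If $v\le-\lambda$ on $G$, the maximum principle gives $v\le-\lambda h/C_1$. ∎

For real $z$, let $Q(z,\rho)=z+[0,\rho^2]\times[0,\rho]^d$. Rescale to $\rho=1$ and apply Lemma 10 to $u-m(z,3\rho)$, one coordinate at a time. This gives $A=A(d)\ge1$ such that
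$$m(z,3\rho)-\sup_{Q(z,\rho)}u\le A\big[m(z,3\rho)-m(z,2\rho)\big].\tag{5}$$

Set $\varepsilon=e^{-4A}$, $h_j=4^{-j}j^{-2}$, and $\rho_j=2^{-j}j^{-2}$. For large $j$, cut $[0,T]$ into equal *level-$j$ intervals* of length between $h_j$ and $2h_j$. Let $\mathcal E_J$ be the event that, for every $j\ge J$ and every level-$j$ interval $I$:

- **(a)** $\|Z_s-Z_t\|\le2^{-j}$ for all $s,t\in I$;
- **(b)** $Q(Z_s,\rho_j)\subset K^{\varepsilon\rho_j}$ for some $s\in I$.

**Lemma 11.** $\mathbb P(\mathcal E_J^c)\le CTe^{-cJ^2}$.

*Proof.* By the exponential martingale inequality, (a) fails on a given interval with probability at most $Ce^{-cj^2}$.

For (b), fix a Lipschitz path $\psi:[0,1]\to\mathbb R^d$ with $\psi(0)=0$ whose graph passes within $\varepsilon/2$ of every point of $Q(0,1)$. Given $s$ and $\rho\le1$, put
$$y_t=\frac{X_{s+\rho^2t}-X_s}{\rho}-\psi(t),\qquad q_t=\frac{\varepsilon^2}4-|y_t|^2.$$
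The drift $\tilde b$ of $y$ is bounded by a constant. While $q_t>0$, Itô's formula shows that $q_t^2$ has drift
$$8y^\top Dy-4q(\operatorname{tr}D+\tilde b\cdot y)\ \ge\ 2\varepsilon^2/M-Cq\ \ge\ -C'q^2.$$
Hence $e^{C't}q_t^2$, stopped when $q$ hits zero, is a submartingale. Since $q_t\le q_0$, the conditional probability that $q>0$ throughout $[0,1]$ is at least $e^{-C'}$. On that event, $Q(Z_s,\rho)\subset K^{\varepsilon\rho}$.

A level-$j$ interval contains $j^2$ consecutive subintervals of length $\rho_j^2$. Thus (b) fails with probability at most $(1-e^{-C'})^{j^2}$. Sum over the at most $T4^jj^2$ intervals of level $j$, and then over $j\ge J$. ∎

*Proof of Theorem 6.* Work on $\mathcal E_J$.

**One step.** Suppose that $z\in K$, $r\le2^{-J}$, and $(z,r)$ has slope at most $\nu$. Put $\lambda=\log(1/r)$. We construct $z'\in K$ and $r'\le r/12$ such that $P(z',r')\subset P(z,r)$, the pair $(z',r')$ has slope at most $\nu/2$, and
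$$m(z',r')\ge m(z,r)-C\nu\log\lambda,\qquad \log(1/r')\le2\lambda.\tag{6}$$

Choose $j$ with $2^{-j}\le r/8<2^{1-j}$, and let $\rho=\rho_j$. Properties (a) and (b) give $\zeta\in K$ with
$$\|\zeta-z\|\le r/8,\qquad Q(\zeta,\rho)\subset K^{\varepsilon\rho},\qquad 12\le r/\rho\le16j^2.$$
We have $P(z,r/8)\subset P(\zeta,r/4)$ and $P(\zeta,r/2)\subset P(z,r)$. Therefore
$$m(z,r)-\nu\log8\le m(\zeta,r/4)\le m(\zeta,r/2)\le m(z,r).$$
By (4), the pair $(\zeta,r/4)$ has slope at most $3\nu$. It follows that
$$m(\zeta,3\rho)\ge m(z,r)-3\nu\log(r/\rho).$$
Since $3\log(3/2)<2$, inequality (5) gives a point $y\in Q(\zeta,\rho)$ with
$$u(y)\ge m(\zeta,3\rho)-2A\nu.$$

Set $r'=\varepsilon\rho$, and choose $z'\in K$ with $\|z'-y\|\le r'$. Then $m(z',r')\ge u(y)$, which proves the first part of (6). The second part holds when $J_0$ is large. Moreover, $P(z',\rho)\subset P(\zeta,3\rho)\subset P(z,r)$. By (4), the slope of $(z',r')$ is at most
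$$\frac{m(\zeta,3\rho)-u(y)}{\log(1/\varepsilon)}\le\frac{2A\nu}{4A}=\frac\nu2.$$

**Iteration.** Repeating the step gives nested polydiscs $P(z_i,r_i)$ with centers in $K$, slopes at most $2^{-i}\nu$, and $\log(1/r_i)\le2^i\lambda$. They shrink to a point $z_\infty\in K\cap P(z,r)$. Upper semicontinuity gives
$$u(z_\infty)\ge\lim_i m(z_i,r_i)\ge m(z,r)-C\nu\sum_{i\ge0}2^{-i}\log(2^i\lambda)\ge m(z,r)-C'\nu\log\lambda.$$
Finally, $u\le0$ on $P(z,R)$, so (4) allows $\nu=-m(z,r)/\log(R/r)$. ∎

### A.2 Proof of Lemma 7

Given $\mathcal F_s$, the process $(X_{s+r^2t}-X_s)/r$, $0\le t\le1$, satisfies the same drift and ellipticity bounds. Fix $J$ so that its event $\mathcal E_J$ has conditional probability at least $1/2$.

In the rescaled coordinates, subtract a constant from $u$ so that $m(0,4)=0$. Theorem 6, followed by convexity, gives
$$\sup_{K\cap P(0,1)}u\ge C\,m(0,2^{-J})\ge C(J+2)\,m(0,2).$$
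This is (2). ∎

### A.3 Proof of Lemma 8

Write $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the empirical Frobenius inner product and norm. Choose $\bar D\in\mathfrak G_N$ within $N^{-1/2}$ of $D$.

The drift is bounded, and $D$ is uniformly Lipschitz on $\Omega_{\mathbb R}$ by Cauchy's estimate. Itô's isometry and the exponential martingale inequality give
$$\big\|\mathbb E[Y_k\mid\mathcal F_{k\tau}]-D(Z_{k\tau})\big\|_F\le C\sqrt\tau,\qquad \mathbb P(\|Y_k\|_F>v\mid\mathcal F_{k\tau})\le Ce^{-cv}.$$
Truncate $Y_k$ at a large multiple of $\ell$. Outside an event of probability $N^{-3}$, we then have, for all $k$,
$$Y_k=\bar D(Z_{k\tau})+e_k+\xi_k.$$
Here $\|e_k\|_F\le C\sqrt\tau$, and the $\xi_k$ are martingale differences bounded by $L=C\ell$. For $H=\hat D-\bar D$, near-minimality gives
$$\|H\|_N^2\le2\langle e+\xi,H\rangle_N+1/N.\tag{7}$$

Cover $[0,T]\times[0,1]^d$ by $CT$ cubes of side $a$ centered in $\Omega_{\mathbb R}$. On each cube, a Taylor polynomial of degree $C\ell$ in each variable approximates a member of $\mathfrak G_N$ within $N^{-2}$. Discretizing the coefficients gives a uniform $1/N$-net of $\mathfrak G_N-\bar D$ with log-cardinality at most $CT\ell^{d+2}$.

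For a fixed $H'$ in the net, Hoeffding's lemma gives
$$\mathbb E\exp\big(\lambda N\langle\xi,H'\rangle_N-\tfrac12\lambda^2L^2N\|H'\|_N^2\big)\le1.$$
Take $\lambda=1/(4L^2)$ and use a union bound. With probability at least $1-N^{-3}$, every element of the net satisfies
$$\langle\xi,H'\rangle_N\le\tfrac18\|H'\|_N^2+CT\ell^{d+4}/N.$$
The same bound then holds for $H$, with $\frac14$ in place of $\frac18$. Insert it in (7), together with $2\langle e,H\rangle_N\le\frac14\|H\|_N^2+C\tau$. This bounds $\|H\|_N^2$, and the lemma follows from the choice of $\bar D$. ∎

### A.4 Proof of Lemma 9

We use the following case of Ren and Wang (2025, Theorem 3.1(1)). Let two driftless diffusions start at the same point. Suppose their possibly time-dependent tensors satisfy $\|D_i\|,\|D_i^{-1}\|,\|\nabla_xD_i\|\le\Lambda$. Then the relative entropy of their laws after time $\tau\le1$ is at most
$$C(\Lambda,d)\big(\|D_1-D_2\|_\infty^2+\tau\|\operatorname{div}(D_1-D_2)\|_\infty^2\big).$$

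Let $\rho=1/\ell$. Choose $\chi:\Omega_{\mathbb R}\to[0,1]$ equal to one on $V^{\rho/4}$, zero outside $V^{\rho/2}$, and $C\ell$-Lipschitz in $x$. The tensor $D''=D+\chi fI$ is a pointwise convex combination of $D$ and $D'$, so it is uniformly elliptic. By (3) and Cauchy's estimate,
$$|\chi f|+|\nabla_x(\chi f)|\le C\ell N^{-1/2-\epsilon_N}.$$
The chain rule for relative entropy and Pinsker's inequality give
$$|\mathbb P_D(B)-\mathbb P_{D''}(B)|\le C\ell N^{-\epsilon_N}.$$

Drive the equations for $D'$ and $D''$ with the same Wiener process. Their graphs agree until they leave $V^{\rho/4}$. If exactly one of them realizes $B$, the common path must therefore move a distance $\rho/4$ during one step. This has probability at most $CNe^{-c\rho^2/\tau}$. Both bounds tend to zero uniformly under Assumption 3. ∎

## Appendix B: Detailed Proofs of Sections 3.2 and 3.3

Here $u=\log|F|$ with $F\in\mathcal H$ and $\|F\|_\Omega\le1$, unless stated otherwise. To prove $\omega_*\ge\theta$, it suffices to show that $\sup_{\Omega_{\mathbb R}}u\le\theta\sup_Ku$ for all such $u$.

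### B.1 Proof of Theorem 1

**Positivity.** Almost surely, $\mathcal E_J$ holds for all large $J$. By Theorem 6, every psh function $\not\equiv-\infty$ defined near $Z_0$ is finite at some point of $K$. Thus $K$ is not pluripolar.

Fix such a $J$ with $r=2^{-J}<\min(R_0,\sqrt T)$. Theorem 6 gives $\sup_Ku\ge C_J\sup_{Q(Z_0,r)}u$. Apply Lemma 10 in each coordinate, on $U$ and on rectangles in $\mathbb S$. By periodicity,
$$\sup_{\Omega_{\mathbb R}}u\le\alpha_J\sup_{Q(Z_0,r)}u,$$
with $\alpha_J>0$ independent of $u$. Hence $\omega_*\ge\alpha_J/C_J>0$.

**Unvisited points.** For an unvisited $z=(t^*,x^*)$, let
$$q(t,x)=(t-t^*)^2+\sum_i\sin^2\pi(x_i-x_i^*),$$
omitting the first term in the autonomous model. Then $q(z)=0<\min_Kq$. A small multiple $F$ of $\max_Kq-q$ satisfies $|F(z)|>\|F\|_K$, so $\omega(z)<1$.

**The tail bound.** Let $h$ be small and $y\in\mathbb R^d$. The generator can be written in divergence form with bounded lower-order coefficients. By Aronson (1968), its transition density over a time $t\le1$ is at most $Ct^{-d/2}$. For $t\in[\frac12,1]$ and bounded displacement, it is at least $c$.

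Let $B$ be the cube of side $h$ centered at the point of $y+\mathbb Z^d$ nearest to the current position. The expected time spent in $B$ during the next unit of time is at least $ch^d$. By the strong Markov property, it is at most
$$C\,\mathbb P(\text{hit }B)\int_0^1\min(1,h^dt^{-d/2})\,dt\le Ch^{d-\beta}\,\mathbb P(\text{hit }B).$$
So $B$ is hit with conditional probability at least $ch^\beta$. By Lemma 7, in each time window of length two, a good piece of duration $h^2$ starts in $B$ with conditional probability at least $ch^\beta/2$.

Take a union bound over a grid of mesh at most $h$. Except with probability $Ch^{-d}e^{-cTh^\beta}$, every point of the torus lies within $h$ of the start of a good piece.

On this event, put $\mu(v)=\sup\{u(x):|\operatorname{Im}x|_\infty\le v\}$. Modulo $\mathbb Z^d$, the polydiscs of radius $2h$ around these starting points cover $\{|\operatorname{Im}x|_\infty\le h\}$. Thus (2) yields
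$$\mu(h)\le(1-A_1^{-1})\mu(4h)+A_1^{-1}\sup_Ku.$$
The three-lines theorem shows that $\mu$ is convex on $[0,a)$. Since $\mu\le0$,
$$\mu(4h)-\mu(h)\le\frac{3h}{a-h}|\mu(h)|.$$
Hence $\sup_Ku\ge(1+Ch)\mu(h)\ge(1+Ch)\mu(0)$, and so $\omega_*\ge1-Ch$. Taking $h=v/C$ with $C$ large proves (1). ∎

### B.2 Proof of Theorem 2

Let $J=J_N$ and $r=2^{-J}$. Work on the intersection of $\mathcal E_J$ with the event of Lemma 8, which has probability at least $1-1/N$. Every level-$J$ interval contains a sampling time, so (a) gives $K\subset\hat K\subset K^r$. This proves the second inequality.

Fix an entry, and put
$$F=\frac{\hat D_{ij}-D_{ij}}{2e^{\sqrt\ell}},\qquad S=\|F\|_{K^r}.$$
Then $\|F\|_\Omega\le1$. We claim that
$$S\le N^{-1/2}e^{C\ell^{2/3}}.\tag{8}$$

We may assume $S\ge N^{-1/2}$. Theorem 6 with $R=R_0$ gives a time $t$ such that
$$|F(Z_t)|\ge S^{1+C\ell^{-2/3}\log\ell}\ge Se^{-C\ell^{1/3}\log\ell}\ge rS.$$
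By the Schwarz lemma in $P(Z_t,r)$, we have $|F-F(Z_t)|\le rS/2$ on $P(Z_t,r^2/4)$. By (a), the path stays in this smaller polydisc throughout the level-$(2J+2)$ interval containing $t$. That interval has length at least $r^5$, so it contains at least $Nr^5/(2T)$ sampling times. Therefore
$$\frac1N\sum_{k<N}|F(Z_{k\tau})|^2\ge\frac{r^7S^2}{8T},$$
and Lemma 8 gives (8).

By Definition 3, $|F(z)|\le S^{\omega(z;\hat K)}$. The first inequality of the theorem follows, because $N^{\epsilon_N}=e^{\ell^{3/4}}$ absorbs all remaining factors. ∎

On the exceptional event the error is at most $Ce^{\sqrt\ell}$. Since $\omega_*\le1$, we also obtain
$$\mathbb E\sup_{\Omega_{\mathbb R}}\|\hat D-D\|_F^2\le2N^{2\epsilon_N}\,\mathbb E\,N^{-\omega_*}.\tag{9}$$

### B.3 Proof of Theorem 3

By Girsanov's theorem, $\mathbb P_{b,D}\ll\mathbb P_{0,D}$ on paths over $[0,T]$. These measures do not depend on $N$, so it suffices to treat $b=0$.

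Consider pairs $(V,\theta)$ in which $V$ is a finite union of closed rational boxes intersected with $\Omega_{\mathbb R}$, and $\theta>\omega(z;V)$ is rational. For each pair there is $F\in\mathcal H$ with $\|F\|_\Omega\le1$ and $F(z)>\|F\|_V^\theta$. When $\theta>1$, the constant $1/2$ will do.

Choose $q\in(\|F\|_V,1)$ with $F(z)\ge q^\theta$, and set
$$n=\Big\lceil\frac{(\frac12+\epsilon_N)\ell}{\log(1/q)}\Big\rceil,\qquad f(w)=\frac\eta2\Big(F(w)^n+\overline{F(\bar w)}^{\,n}\Big).$$
The inequalities in Assumption 2 are strict. Hence, for a small $\eta\in(0,1)$ depending only on $D$, the tensor $D'=D+fI$ belongs to $\mathcal D$. For large $N$ we have $\|F\|_{V^{1/\ell}}\le q$, so (3) holds. Also $f(z)\ge N^{-\theta/2-o(1)}$.

Let $B$ be the event that all observations lie in $V$ and
$$\|\tilde D_N-D(z)\|_F\le\tilde\varrho_N<N^{-(\theta+\delta)/2}.$$
For large $N$, the error bar misses $D'(z)$ on $B$. Thus $\mathbb P_{D'}(B)\to0$, and Lemma 9 gives $\mathbb P_D(B)\to0$. The error bar is also valid under $D$, so
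$$\mathbb P_D\big(K\subset V,\ \tilde\varrho_N<N^{-(\theta+\delta)/2}\big)\to0.\tag{10}$$

The countably many events $\{K\subset V,\ \theta\le\omega(z)+\delta\}$ cover all paths. Indeed, choose a rational $\theta\in(\omega(z),\omega(z)+\delta]$ and $F$ with $|F(z)|>\|F\|_K^\theta$. This strict inequality persists for some $V\supset K$.

Finitely many of these events carry probability arbitrarily close to one. On each of them, $N^{-(\theta+\delta)/2}\ge N^{-\omega(z)/2-\delta}$. Applying (10) to each completes the proof. ∎

### B.4 Proof of Theorem 4

The lower bound needs a version of Le Cam's method for rare events. We identify $V\subset\mathbb R^d$ with $[0,T]\times V$.

**Lemma 12.** Let $V'\subset V\subset\mathbb R^d$ be closed. Let $f=f(x)$ satisfy (3) and $(\frac12+f)I\in\mathcal D$. Let $\tau\le L\le T$ and $p\ge\delta_N$. Suppose that, for every $t\in[L,4L]$, standard Brownian motion started anywhere in $V'$ stays in $V$ up to time $t$ and ends in $V'$ with probability at least $2p$. Then
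$$\mathcal R\ge\tfrac14\|f\|_{L^2([0,1]^d)}^2\,\mathbb P(X_0\in V')\,p^{T/L}.$$

*Proof.* Let $\mathbb P$ and $\mathbb P'$ be the laws of the data for the tensors $\frac12I$ and $(\frac12+f)I$, with zero drift. The two-point bound shows that $\mathcal R$ is at least $\frac14\|f\|_{L^2}^2$ times the total mass of $\mathbb P\wedge\mathbb P'$.

Group the steps into at most $T/L$ blocks with durations in $[L,4L]$. Consider a block started in $V'$, and the event that its observations lie in $V$ and end in $V'$. By Lemma 9, the minimum of the two block laws gives this event mass at least $2p-\delta_N\ge p$. The joint densities are products over blocks, and a minimum of products is at least the product of the minima. Integrating from the last block backwards proves the claim. ∎

The constant $\gamma$ comes from the function
$$\Phi(\zeta)=\prod_{k\in\mathbb Z}\tanh^2\frac{\pi(\zeta-k)}{4a}.$$
The map $\tanh(\pi\zeta/4a)$ sends $\mathbb S$ conformally onto the unit disc, and the product converges geometrically near $\overline{\mathbb S}$. Thus $\Phi$ is 1-periodic, has modulus one on $\partial\mathbb S$, and vanishes exactly at the integers, to order two. On $(0,1)$, $\log\Phi$ is concave and symmetric about $1/2$. Therefore
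$$\max_{\mathbb R}|\Phi|=\Phi(1/2)=e^{-\gamma}.$$

**Lemma 13.** If $[s,s+r^2]$ is a good piece, then for all $t\in[s,s+r^2]$,
$$\sup_{x\in\mathbb R^d}u(t,x)\le\frac{\gamma-o(1)}{\log r^{-2}}\,\sup_Ku.$$
Here $o(1)$ is deterministic, independent of $u$, and tends to zero with $r$.

*Proof.* Convexity and $u\le0$ give
$$m(Z_s,4r)-m(Z_s,2r)\le\frac{\log2}{\log(R_0/2r)}\,|m(Z_s,2r)|.$$
Together with (2), this shows that $m(Z_s,2r)\le(1-o(1))\sup_Ku$.

The map $\Phi$ is proper from the annulus $\mathbb S/\mathbb Z$ onto the unit disc. The fiberwise maximum of a psh function under a proper holomorphic surjection is psh (Klimek 1991, Section 2.9). Hence
$$v(w)=\max\{u(t,X_s+\zeta):\Phi(\zeta_i)=w_i,\ 1\le i\le d\}$$
is nonpositive and psh on the unit polydisc, or identically $-\infty$.

The bound $|\Phi(\zeta)|\le r^2/C$ forces $\operatorname{dist}(\zeta,\mathbb Z)\le r$. So $v\le m(Z_s,2r)$ on $\{|w|_\infty\le r^2/C\}$. The three-circles theorem now gives
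$$\sup_{x\in\mathbb R^d}u(t,x)\le\sup_{|w|_\infty\le e^{-\gamma}}v\le\frac{\gamma}{\log(C/r^2)}\,m(Z_s,2r).\qquad∎$$

**Upper bound.** We show that, with probability at least $1-1/N$,
$$\omega_*\ge\frac{\gamma-o(1)}{\log(1/\kappa)}.\tag{11}$$
This suffices by (9), because $\log(1/\kappa)\le\log\ell+C$ and $\epsilon_N\log\ell\to0$.

*Autonomous model.* Take $r^2=\kappa/2$. The interval $[0,T]$ contains $\lfloor2\ell\rfloor$ consecutive pieces of duration $r^2$. The probability that none is good is at most $2^{1-2\ell}\le1/N$. One good piece gives (11) by Lemma 13.

*Time-dependent model.* Cut $[0,T]$ into $\lceil\log\ell\rceil$ intervals of equal length $\delta$. Cut each of them into $\lceil16\ell\rceil$ pieces of duration $r^2$. Since $T$ is fixed, $\delta\to0$ and $\log r^{-2}\sim\log(1/\kappa)$. By the Azuma–Hoeffding inequality, with probability at least $1-\lceil\log\ell\rceil N^{-2}$, at least a quarter of the pieces in every interval are good.

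The function $g(t)=\max_{x\in\mathbb R^d}u(t,x)$ is subharmonic and nonpositive on $U$. Fix $t^*\in[0,T]$, and let $G$ be the union of the good pieces in its interval. Put $\mu(\rho)=\sup_{|t-t^*|\le\rho}g$. The set $G$ has length at least $\delta/4$. Lemma 10 at scale $\delta$, followed by convexity of $\mu$ in $\log\rho$, gives
$$\sup_Gg\ge\mu(2\delta)-C\big[\mu(2\delta)-\mu(\delta)\big]\ge\Big(1+\frac C{\log(a/\delta)}\Big)\mu(\delta).$$
Hence $g(t^*)\le\mu(\delta)\le(1-o(1))\sup_Gg$. Lemma 13 bounds $\sup_Gg$, and (11) follows.

**Lower bound.** The alternatives are autonomous, so the argument covers both models. Let $r^2=\kappa\log^2(1/\kappa)$, and note that $1/\ell\le r\to0$. Define
$$V=\{x:\operatorname{dist}(x_1-y,\mathbb Z)\le2r\},\qquad V'=\{x:\operatorname{dist}(x_1-y,\mathbb Z)\le r\}.$$
By averaging over $y\in[0,1]$, we can arrange that $\mathbb P(X_0\in V')\ge r$.

On $V^{1/\ell}$ we have $|\Phi(x_1-y)|\le Cr^2$. For a small constant $\eta>0$, take
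$$f(x)=\eta\,\Phi(x_1-y)^n,\qquad n=\Big\lceil\frac{(\frac12+\epsilon_N)\ell}{\log(1/(Cr^2))}\Big\rceil=\frac{(1+o(1))\,\ell}{2\log(1/\kappa)}.$$
Then (3) holds and $(\frac12+f)I\in\mathcal D$. Since $n\to\infty$ and $\max_{\mathbb R}|\Phi|=e^{-\gamma}$, we have $\|f\|_{L^2}^2=e^{-2n(\gamma+o(1))}$.

By Brownian scaling, Lemma 12 applies with $L=r^2$ and an absolute constant $p$. It gives
$$\log\mathcal R\ge-(\gamma+o(1))\frac{\ell}{\log(1/\kappa)}-\frac{C\ell}{\log^2(1/\kappa)}-\log\frac4r.$$
The last two terms are of smaller order than the first. ∎

### B.5 Proof of Theorem 5

**Upper bounds.** Split the range of $1-\omega_*$ into intervals of length $1/\ell$ and apply (1). This gives
$$\mathbb E\,N^{1-\omega_*}\le C\ell^{d+1}N^{\Delta(\kappa)},\qquad\Delta(\kappa)=\max_{0\le v\le1}(v-c\kappa v^\beta).$$
For every $\kappa>0$ we have $\Delta(\kappa)<1$. If $d\le3$, then $\beta=1$ and $\Delta(\kappa)=0$ for $\kappa\ge1/c$. If $d\ge4$, then $\Delta(\kappa)\le(c\kappa)^{-1/(d-3)}$. All the upper bounds now follow from (9).

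**The parametric lower bound.** Apply Lemma 12 with $V=V'=\mathbb R^d$, $L=T$, $p=1/2$, and $f=N^{-1/2-\epsilon_N}$. This gives $\mathcal R\ge N^{-1-o(1)}$ in every dimension.

**The lower bound for $d\ge4$.** Fix $h\le1/8$. Let $V$ and $V'$ consist of the points at Euclidean distance at least $h$ and at least $1/4$, respectively, from $y+\mathbb Z^d$. By averaging, choose $y$ so that $\mathbb P(X_0\in V')\ge1/2$.

Consider Brownian motion on the torus, killed on leaving $V$. Its principal eigenvalue satisfies $0<\lambda\le Ch^{d-2}$. To see this, use a test function that vanishes within distance $h$ of $y$ and equals one beyond distance $2h$. By the spectral expansion, the killed heat kernel satisfies $e^{\lambda t}p_t\to\phi\otimes\phi$ uniformly, and the principal eigenfunction $\phi$ is bounded below on $V'$. Hence the probabilistic hypothesis of Lemma 12 holds with $p=e^{-5\lambda L}$ for a sufficiently large fixed $L$.

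To construct the perturbation, put $v=4h^2/d$ and
$$q(x)=\frac1d\sum_i\sin^2\pi(x_i-y_i),\qquad\varphi=\frac{1+v-2q}{1-v}.$$
On $V$ we have $v\le q\le1$, so $\varphi\in[-1,1]$. On the real neighborhood $\{q\le v/2\}$ of $y$, we have $\varphi\ge1+v$. The Chebyshev polynomials
$$\mathsf T_n(w)=\tfrac12\big[(w+\sqrt{w^2-1})^n+(w-\sqrt{w^2-1})^n\big]$$
therefore satisfy, with constants independent of $h$:

- $|\mathsf T_n(\varphi)|\le e^{C_1n}$ on $\Omega$;
- $|\mathsf T_n(\varphi)|\le e^{Cn/\sqrt\ell}$ on $V^{1/\ell}$, where $\varphi$ is within $C/\ell$ of $[-1,1]$;
- $\mathsf T_n(\varphi)\ge\frac12e^{cnh}$ on $\{q\le v/2\}$.

For a small constant $\eta>0$, take
$$f=\eta e^{-C_1n}\,\mathsf T_n(\varphi),\qquad n=\big\lceil(\tfrac12+2\epsilon_N)\ell/C_1\big\rceil.$$
Then (3) holds, $(\frac12+f)I\in\mathcal D$, and $\|f\|_{L^2}^2\ge N^{-1+c'h-o(1)}$. Lemma 12 gives
$$\mathcal R\ge N^{-1+c'h-C\kappa h^{d-2}-o(1)}.$$
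For every fixed $\kappa$, a small $h$ makes this exponent exceed $-1$. For $\kappa\ge\kappa_0$, choose $h=(c'/(2C\kappa))^{1/(d-3)}\le1/8$. The exponent is then $-1+c'h/2-o(1)$, which is the stated lower bound. ∎
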